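# On the Loss of Layered Scalar Coding Over MISO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single scalar code with randomly beamformed Alamouti modulation loses at most 0.39 bits/symbol over any open-loop MISO channel. This work asks how fast the worst-case loss falls when $L$ Gaussian scalar codes are superimposed and decoded successively with linear receivers. Any block length and symbol rate are allowed. As $L\to\infty$, the smallest loss is asymptotic to $(\log_2e-1)/L\approx0.443/L$ bits for complex-linear modulations. It is asymptotic to $(\log_2e-2\log_2\frac32)/L\approx0.273/L$ bits for isotropically beamformed complex-linear combinations of Alamouti blocks. Stacking the known schemes gives $0.721/L$ and $0.361/L$, and is therefore suboptimal. The asymptotically optimal schemes are built from the Hermitian curve and use very long blocks. For arbitrary real-linear modulations, the constant is bounded between 0.164 and 0.273.

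## I. Introduction

Consider a multiple-input single-output (MISO) link with $M$ transmit antennas. A block of $T$ channel uses is described by
$$y=Xh+n,\qquad X\in\mathbb C^{T\times M},\qquad \|h\|^2=M .$$
The channel $h$ is constant and known only at the receiver, and $n$ is white circularly-symmetric Gaussian noise. We normalize the transmit power and the noise variance to
$$\theta=\frac{\mathrm{SNR}}{1+\mathrm{SNR}},\qquad z=1-\theta .$$
The white-input mutual information is then $I_{\rm OPT}=\ln(1+\mathrm{SNR})=-\ln z$. Rates are in nats unless bits are specified.

Scalar coding combines a code for a single-antenna channel with linear pre- and post-processing. Narula, Trott and Wornell [1] bounded its gap to $I_{\rm OPT}$ by 0.833 bits, using isotropic randomized beamforming (IR-BF). Domanovitz and Erez [2] reduced the bound to 0.39 bits by beamforming Alamouti blocks [3], a scheme they call IR-BF-A. Both bounds hold for all $M$, $h$ and SNR.

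Coding and modulation remain decoupled if the scalar decoder is run $L$ times, each decoded layer being subtracted before the next is treated. Erez, Wornell and Trott [4] used such layering to reduce the loss of orthogonal designs, at a complexity that grows with the capacity. Stacking $M/2$ Alamouti blocks preserves the mutual information [5], but then the number of layers grows with $M$. We ask what a given number of layers can guarantee, uniformly in $M$, $h$ and SNR.

The obvious candidate is to stack $L$ copies of IR-BF or IR-BF-A on orthogonal beams. We show that neither stack is optimal for large $L$, and we find the exact asymptotic loss in the class of modulations to which each belongs. For arbitrary real-linear modulations we establish the order $1/L$, but determine the constant only within a factor of 1.7. We know of no earlier lower bound for this problem, and of no scheme with a smaller worst-case gap than stacking.

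Section II defines the framework and states the results. Section III reviews stacking, Section IV gives the new construction, and Section V derives the lower bounds. The lemmas are proved in the Appendix.

## II. Layered Scalar Coding

### A. Schemes and results

An *$L$-layer scheme* is a linear dispersion modulation [6]
$$X=\sum_k s_kX_k,\qquad X_k\in\mathbb C^{T\times M'},\qquad \sum_k\|X_k\|_F^2=\theta T,$$
together with a partition of the symbols into layers $1,\dots,L$. The $s_k$ are independent real standard Gaussians. The block length, the number of symbols and the number $M'\ge M$ of virtual antennas are arbitrary.

The transmitter sends $\sqrt{M'/M}\,XW$. Here $W$ consists of $M$ columns of a Haar unitary matrix of order $M'$, redrawn for each block and known to the receiver. This preserves the average power. The effective channel, again denoted by $h$, is uniform on the sphere $\|h\|^2=M'$. For arbitrary modulations this use of IR-BF costs nothing, since a rate sustained on the whole sphere cannot exceed the spherical average.

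Each symbol of layer $\ell$ is estimated by a linear MMSE filter after layers $1,\dots,\ell-1$ are subtracted. As in [2], the scalar code does not exploit correlation between estimation errors. Let $A$ have columns $X_kh$, let $A_\ell$ be its part in layer $\ell$, and put
$$H_\ell=\sqrt2\begin{bmatrix}\operatorname{Re}A_\ell\\ \operatorname{Im}A_\ell\end{bmatrix},\qquad S_\ell=zI+\sum_{m\ge\ell}H_mH_m^T,\qquad G_\ell=H_\ell^TS_\ell^{-1}H_\ell .$$
The error covariance of layer $\ell$ is $C_\ell=I-G_\ell=(I+H_\ell^TS_{\ell+1}^{-1}H_\ell)^{-1}$. Hence
$$\mathrm{gap}=I_{\rm OPT}+\frac1{2T}\sum_{\ell}\sum_kE\ln(C_\ell)_{kk}.$$

A scheme is of *type $d$*, where $d\in\{1,2\}$, if
$$X=\sum_jB_j\otimes Z_j .$$
The $B_j$ are arbitrary complex matrices, and the $Z_j$ are independent $d\times d$ blocks, each belonging to a single layer. For $d=1$, $Z_j$ is a $\mathcal{CN}(0,1)$ symbol. For $d=2$, it is the Alamouti block
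$$\frac1{\sqrt2}\begin{bmatrix}x_1&x_2\\ \bar x_2&-\bar x_1\end{bmatrix}$$
of two such symbols. Type 1 consists of the complex-linear modulations. Type 2 includes IR-BF-A and the IR-ABBA scheme of [2].

Define
$$\Delta(\mathrm{SNR},L)=\sup_M\ \inf_{\text{schemes}}\mathrm{gap},\qquad \Delta_L=\sup_{\rm SNR}\Delta(\mathrm{SNR},L).$$
A superscript $(d)$ restricts the infimum to type $d$.

**Theorem 1.** *For $d\in\{1,2\}$ and every SNR,*
$$\lim_{L\to\infty}L\,\Delta^{(d)}(\mathrm{SNR},L)=\theta-d\ln(1+\theta/d).$$
*Moreover,*
$$\lim_{L\to\infty}L\,\Delta^{(d)}_L=1-d\ln(1+1/d).$$
*Both limits are achieved by modulations that, up to scaling, do not depend on the SNR.*

**Theorem 2.** *For arbitrary modulations, with $c_0=1-\ln2$,*
$$\frac{c_0}2\Big(1-\frac{\sqrt{c_0}}4\Big)^2\le\liminf_{L\to\infty}L\Delta_L\le\limsup_{L\to\infty}L\Delta_L\le1-2\ln\frac32 .$$

### B. The two sources of loss

Write
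$$f(x)=x-1-\ln x,\qquad c(x)=\frac{f(1+x)}{x^2},\qquad \operatorname{off}(G)=\sum_{j\ne k}G_{jk}^2,\qquad \Sigma=zI+AA^*.$$
For $x>0$ we have $c(x)<1/2$. We often use the pinching inequality: for convex $\phi$, deleting off-diagonal blocks of a Hermitian matrix does not increase $\operatorname{tr}\phi$. For example, $S_1$ is unitarily equivalent to
$$\begin{bmatrix}\Sigma&AA^T\\ \overline{AA^T}&\bar\Sigma\end{bmatrix},\tag{1}$$
so $\operatorname{tr}f(S_1)\ge2\operatorname{tr}f(\Sigma)$.

**Lemma 1.** *For any law of $h$ with $Ehh^*=I$,*
$$2T\cdot\mathrm{gap}=E\operatorname{tr}f(S_1)+\sum_\ell E\,\mathcal E_\ell,\qquad \tfrac12\operatorname{off}(G_\ell)\le\mathcal E_\ell\le\tfrac12\operatorname{off}(H_\ell^TS_{\ell+1}^{-1}H_\ell).$$

The first term is the cost of a non-white received signal. The second is the cost of interference within a layer.

Call the gap computed with $h\sim\mathcal{CN}(0,I)$ the *Rayleigh gap*.

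**Lemma 2.** *The gap of a scheme is at most its Rayleigh gap. The quantities $\Delta(\mathrm{SNR},L)$ and $\Delta^{(d)}(\mathrm{SNR},L)$ equal the infima of the Rayleigh gap over the respective classes, with $M'$ unrestricted.*

From now on $h$ is Gaussian and all gaps are Rayleigh gaps.

## III. Review of Known Results

In the stacked scheme, each layer sends independent blocks $Z$ on its own $d$ virtual antennas, with power $\theta/L$. Every $S_\ell$ is scalar and every $H_\ell$ has orthogonal columns, so $\mathcal E_\ell=0$. Also $S_1=(z+\theta\Gamma)I$, where $\Gamma$ is the average of $dL$ independent unit exponentials.

The gap is therefore $Ef(z+\theta\Gamma)$. As the SNR grows, it increases to
$$\ln(dL)-\psi(dL)=\frac1{2dL}+O(L^{-2}),$$
where $\psi$ is the digamma function. For $L=1$ these are the bounds of [1] and [2]. Two Alamouti layers give 0.188 bits.

The table compares $L$ times the worst-case gap, in bits, as $L\to\infty$.

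| Modulations | Stacking | This work |
|---|---|---|
| Type 1 | 0.721 | 0.443 (optimal) |
| Type 2 | 0.361 | 0.273 (optimal) |
| Arbitrary | 0.361 | between 0.164 and 0.273 |

Stacking spreads the fluctuation of $S_1$ over all its eigenvalues, at a cost of about $1/2$ per unit of variance. The next construction places the same variance on a fraction $d/L$ of the eigenvalues, each raised by about $\theta/d$. The cost per unit of variance is then $c(\theta/d)$. The difficulty is to do this while keeping every layer nearly orthogonal.

## IV. Layers From the Hermitian Curve

The modulation is a form of delay diversity, as are the Toeplitz codes of [7]. Its delays lie in a ray class group.

### A. The group

Let $q$ be the square of a large prime. The Hermitian curve over $\mathbb F_q$ has genus $g=(q-\sqrt q)/2$ and rational points $\infty,\mathfrak p_1,\dots,\mathfrak p_n$, where $n=q^{3/2}$ [8]. Let $N$ be its class number.

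For any curve of genus $g\ge2$, the number of effective divisors of degree $g-1$ is at most
$$N_0=N/(\sqrt q-1)^2.\tag{2}$$
This follows from inequality (6) of [9], which goes back to Niederreiter and Xing.

Let $\mathrm{Div}'$ be the group of divisors not involving $\infty$. For a nonzero function $u$, let $(u)'$ be its divisor with $\infty$ deleted. In a fixed local parameter $\pi$ at $\infty$, write $u=a\pi^m(1+\kappa(u)\pi+\cdots)$. Then $\kappa$ is a homomorphism onto $(\mathbb F_q,+)$. Put
$$J=\mathrm{Div}'/\{(u)'\},\qquad \tilde J=\mathrm{Div}'/\{(u)':\kappa(u)=0\}.$$
The group $J$ has order $N$. Since $(u)'=0$ only for constants, the kernel $K$ of $\tilde J\to J$ has order $q$.

Let $\Theta\subset J$ consist of the classes containing an effective divisor of degree at most $g-1$. Adding multiples of $\infty$ and using (2) gives $|\Theta|\le N_0$.

**Lemma 3.** *Let $t\in J\setminus\Theta$.*

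*(a) The class $t$ contains exactly one effective divisor $D_t$ of degree $g$.*

*(b) Distinct effective divisors of degree $g+1$ in $t$ have distinct images in $\tilde J$.*

*(c) At most $g$ indices $i$ satisfy $t+\mathfrak p_i\in\Theta$.*

### B. The modulation

Take one block $Z_\chi$ for each character $\chi$ of $\tilde J$. Two blocks share a layer when their characters agree on $K$. This gives $q$ layers of $N$ blocks each. Define
$$x(u)=\frac1{\sqrt{qN}}\sum_\chi\zeta_{\ell(\chi)}\,\chi(u)Z_\chi,\qquad u\in\tilde J,$$
where $\ell(\chi)$ is the layer of $\chi$ and $\zeta_\ell\in\{1,\sqrt{-1}\}$.

The matrix $X$ has block rows indexed by $t\in J\setminus\Theta$ and block columns indexed by $i=1,\dots,n$:
$$X_{t,i}=\sqrt{\theta'/n}\;x(D_t+\mathfrak p_i)\,\mathbf 1[t+\mathfrak p_i\notin\Theta].\tag{3}$$
Each block column has at most $|\Theta|$ deleted entries. The power constraint therefore gives $\theta'=\theta(1+O(1/q))$. The scheme is of type $d$, with $T=d(N-|\Theta|)$.

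**Lemma 4.** *The phases $\zeta_\ell$ can be chosen, independently of the SNR, so that*
$$\mathrm{gap}\le\frac{d\,f(1+\theta/d)}q+Cz^{-3}q^{-5/4},$$
*where $C$ is an absolute constant.*

### C. Uniformity in the SNR

Fix $0<\delta<1/2$, and let $q$ be the largest prime square not exceeding $(1-\delta)L$. By the prime number theorem, $q\sim(1-\delta)L$. Give power $(1-\delta)\theta$ to (3). Give power $\delta\theta$ to $L-q$ stacked layers on further virtual antennas, and decode these last.

The stacked layers have received covariance $\delta\theta\Gamma I$, where $\Gamma$ averages $d(L-q)$ unit exponentials. Given $\Gamma$, they carry rate $\ln(1+\delta\theta\Gamma/z)$. The first $q$ layers see white noise, with normalized parameters
$$\tilde\theta=\frac{(1-\delta)\theta}{1+\delta\theta(\Gamma-1)}\le\theta,\qquad \frac1{\tilde z}\le1+\frac1{\delta\Gamma}.$$
Since $E\Gamma^{-3}$ stays bounded, Lemma 4 gives, uniformly in the SNR,
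$$\mathrm{gap}\le Ef\big(1+\delta\theta(\Gamma-1)\big)+\frac{d\,f(1+\theta/d)}q+O_\delta(L^{-5/4}).$$
The first term is at most $2\delta^2\operatorname{Var}\Gamma\le2\delta/L$. Letting $\delta\to0$ slowly with $L$ proves the upper bounds in both theorems.

## V. Lower Bounds

A scheme can whiten the received signal by packing more symbols into each layer. We show that the resulting interference prevents a net gain for type $d$, and limits the gain in general.

Fix the SNR, and consider any sequence of schemes with $L\to\infty$ and $\mathrm{gap}=O(1/L)$. Only such sequences matter for the lower bounds. Lemma 1 gives
$$T\cdot\mathrm{gap}\ge E\operatorname{tr}f(\Sigma)+\tfrac14\,\Omega,\qquad \Omega=\sum_\ell E\operatorname{off}(G_\ell).\tag{4}$$

Let $Q$ be the covariance matrix of the entries of $X$, with $T\times T$ blocks $Q_{ij}$ indexed by antennas. Then
$$AA^*=\sum_{i,j}h_i\bar h_jQ_{ij},\qquad P:=EAA^*=\sum_iQ_{ii}.$$
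For $x\ge0$ define
$$\varphi_\eta(x)=\max_{u\le\eta}(2ux-u^2),\qquad \omega_\eta(x)=2\eta x-\varphi_\eta(x).$$
Both are nondecreasing and $2\eta$-Lipschitz. The first is convex and equals $x^2$ on $[0,\eta]$. The second is concave and constant beyond $\eta$.

Put $e_k=2\|X_k\|_F^2$ and, for type $d$, $b_j=\|B_j\|_F^2$. Then $\sum e_k=2\theta T$ and $\sum b_j=\theta T/d$. The matrix $Q$ has the same nonzero spectrum as the Gram matrix of the $X_k$. For type $d$ we have $Q=Q_B\otimes I_{d^2}/d$, where $Q_B$ is formed in the same way from the $B_j$. Pinching gives, respectively,
$$\operatorname{tr}\varphi_{\tau/2}(Q)\ge\tfrac14\sum_k\varphi_\tau(e_k),\qquad \operatorname{tr}\varphi_{\tau/d}(Q)\ge\sum_j\varphi_\tau(b_j).\tag{5}$$

**Lemma 5.** *For type $d$ and any sequence $\eta\to0$,*
$$E\operatorname{tr}f(\Sigma)\ge c(\theta/d)\operatorname{tr}\varphi_\eta(Q)-o(\eta T).$$
*With $d=1$, this holds for arbitrary modulations.*

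**Lemma 6.** *Let $\tau L$ be a positive constant.*

*(a) For type $d$,*
$$\tfrac12\Omega\ge d\sum_j\omega_\tau(b_j)-TL\tau^2-o(T/L).$$

*(b) For arbitrary modulations,*
$$\Omega\ge\sum_k\frac{\tau^2e_k}{e_k+\tau/2}-2TL\tau^2-o(T/L).$$

**Type $d$.** Take $\tau=\theta/L$ and $c=c(\theta/d)$. Since $c/d\le1/2$, we have $\Omega/4\ge(c/d)\,\Omega/2$. Combining (4), (5), Lemma 5 and Lemma 6(a),
$$T\cdot\mathrm{gap}\ge c\Big[\sum_j(\varphi_\tau+\omega_\tau)(b_j)-\frac{TL\tau^2}d\Big]-o(T/L)=\frac{c\,\theta^2T}{dL}-o(T/L).$$
Here $c\,\theta^2/d=\theta-d\ln(1+\theta/d)$. This proves the first limit of Theorem 1. Letting $\theta\to1$ afterwards proves the second.

**Arbitrary modulations.** Take $c=c(\theta)$, $\beta=\sqrt c/2$ and $\tau=(1-\beta/2)\theta/L$. Apply Lemma 6(b) with $\sqrt c\,\tau$ in place of $\tau$. Together with (4), (5) and Lemma 5, this gives
$$T\cdot\mathrm{gap}\ge\frac c4\Big[\sum_k\Big(\varphi_\tau(e_k)+\frac{\tau^2e_k}{e_k+\beta\tau}\Big)-2TL\tau^2\Big]-o(T/L).$$
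Each summand is at least $(2-\beta)\tau e_k$. For $e_k\le\tau$ this is the arithmetic-geometric mean inequality, and beyond $\tau$ the summand has slope at least $2\tau$. Hence
$$\liminf L\cdot\mathrm{gap}\ge\frac c2(1-\beta/2)^2\theta^2 .$$
Letting $\theta\to1$ completes the proof of Theorem 2.

## VI. Conclusion

With $L$ successively decoded scalar codes and linear receivers, the smallest worst-case loss over MISO channels is of order $1/L$. The constant was found exactly for complex-linear modulations and for complex-linear combinations of Alamouti blocks. In both cases it is smaller than that of stacking.

We have not determined whether other real-linear modulations improve on $0.273/L$ bits. The construction has block length $e^{\Theta(L\log L)}$, since $N=(\sqrt q+1)^{2g}$, and no improvement over stacking is claimed for small $L$.

## Appendix

The trace norm is denoted by $\|\cdot\|_1$.

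### A. Proof of Lemma 1

Set $\mathcal E_\ell=\sum_k\ln(C_\ell)_{kk}-\ln\det C_\ell$. The identity follows from $\det C_\ell=\det S_{\ell+1}/\det S_\ell$ and $E\operatorname{tr}S_1=2T$.

For positive definite $C,\Lambda$, put $C_s=\Lambda+s(C-\Lambda)$. Taylor's formula gives
$$D(C,\Lambda):=\operatorname{tr}f(\Lambda^{-1/2}C\Lambda^{-1/2})=\int_0^1(1-s)\operatorname{tr}\big[(C_s^{-1}(C-\Lambda))^2\big]ds .$$
This is at least $\frac12\|C-\Lambda\|_F^2$ when $C,\Lambda\preceq I$, and at most that when $C,\Lambda\succeq I$.

The minimum of $D(C_\ell,\Lambda)$ over diagonal $\Lambda$ equals $\mathcal E_\ell$ and is attained at $\operatorname{diag}C_\ell$. This gives the lower bound. For the upper bound, use $D(C,\Lambda)=D(\Lambda^{-1},C^{-1})$ with $\Lambda^{-1}=\operatorname{diag}(C_\ell^{-1})$. ∎

### B. Proof of Lemma 2

Let $I(r)$ be the rate averaged over the sphere $\|h\|^2=rM'$. Along a ray, each SINR has the form $\sum_j\alpha_jr/(z+\lambda_jr)$ with nonnegative coefficients. So $I$ is concave and nondecreasing, with $I(0)=0$.

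For Gaussian $h$, the variable $r$ has mean 1 and variance $1/M'\le1/M$. Therefore
$$(1-M^{-1/2})I(1)\le E\min(r,1)\,I(1)\le EI(r)\le I(1).$$
Lemma 1 gives $I(1)\le I_{\rm OPT}$. Thus the Rayleigh gap exceeds the gap by an amount in $[0,M^{-1/2}I_{\rm OPT}]$. Adding idle virtual antennas leaves the Rayleigh gap unchanged, and the lemma follows. ∎

### C. Proof of Lemma 3

Add a multiple of $\infty$ to a representative of $t$ to obtain a divisor $D$ of degree $g-1$. The condition $t\notin\Theta$ says that the Riemann–Roch space $\mathcal L(D)$ is zero. Hence $\dim\mathcal L(D+m\infty)=m$ for $m=1,2$.

The effective divisors of degree $g-1+m$ in $t$ are $D+m\infty+(u)$, with $u\in\mathcal L(D+m\infty)\setminus\mathcal L(D+(m-1)\infty)$. For $m=1$ there is one such function $u_1$ up to scalars, which proves (a).

For $m=2$ the functions are $u_2+\lambda u_1$, $\lambda\in\mathbb F_q$, up to scalars. As $u_1/u_2$ has a simple zero at $\infty$, their values of $\kappa$ are distinct. This proves (b).

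Let $W$ be a canonical divisor. If $t+\mathfrak p_i\in\Theta$, then $\mathcal L(D+\mathfrak p_i-\infty)\ne0$. By Riemann–Roch, $\mathcal L(W-D+\infty-\mathfrak p_i)\neq0$. Also $\mathcal L(W-D)=0$, so $W-D+\infty$ is equivalent to exactly one effective divisor. That divisor has degree $g$ and must contain $\mathfrak p_i$, which proves (c). ∎

### D. Proof of Lemma 4

For a random matrix $Y$ write $[Y]_p=(N^{-1}E\operatorname{tr}|Y|^p)^{1/p}$. Split the channel as $h=(h_1,\dots,h_n)$ with $h_i\in\mathbb C^d$.

**Step 1: each layer is nearly orthogonal.** Choose arbitrary representatives $D_t$ for $t\in\Theta$. Consider (3) with all $N$ block rows and no indicator, and mark its matrices by a superscript 0. Up to its phase, $Z_\chi$ is received as
$$\sqrt{\theta'/q}\;w_\chi\otimes Z_\chi\gamma_\chi,\qquad w_\chi=\frac{(\chi(D_t))_t}{\sqrt N},\qquad \gamma_\chi=\frac1{\sqrt n}\sum_i\chi(\mathfrak p_i)h_i\sim\mathcal{CN}(0,I_d).\tag{6}$$
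The ratio of two characters in one layer is a character of $J$, so the $w_\chi$ of a layer are orthonormal. Consequently $H_\ell^0$ has orthogonal columns and $A_\ell^0A_\ell^{0T}=0$.

Regard (6) as a complex-linear map on arbitrary $d\times d$ blocks. For one layer, its singular values are $\sqrt{\theta'/q}\,\|\gamma_\chi\|$, each repeated $d$ times.

The indicator in (3) is constant on cosets of $K$. Multiplication by it therefore preserves the span of the characters of each layer, and acts there as an orthogonal projection of corank $|\Theta|$. So the true map is (6) composed on both sides with projections of corank $O(N/q)$.

Pad $H_\ell$ with zero rows. Then $[H_\ell]_8$ and $[H^0_\ell]_8$ are $O(q^{-1/2})$, and $H_\ell-H_\ell^0$ has rank $O(N/q)$. Hölder's inequality gives $[H_\ell-H_\ell^0]_{8/3}=O(q^{-3/4})$, and then
$$[H_\ell^TH_\ell-H_\ell^{0T}H_\ell^0]_2=O(q^{-5/4}),\qquad [A_\ell A_\ell^T]_2=O(q^{-5/4}).\tag{7}$$

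Changing $\zeta_\ell$ flips the sign of $A_\ell A_\ell^T$. Choose $\zeta_q,\zeta_{q-1},\dots$ in turn so that each new cross term is nonpositive. Then, for every $\ell$,
$$\Big[\sum_{m\ge\ell}A_mA_m^T\Big]_2=O(q^{-3/4}).\tag{8}$$

**Step 2: the total covariance.** Let $h^{(m)}\in\mathbb C^n$ collect the $m$th components of the $h_i$. The entries of all the $x(u)$ are uncorrelated, with variance $1/d$. By Lemma 3(b),
$$AA^*=\frac{\theta'}d\sum_{m=1}^d\Psi(h^{(m)})\otimes I_d,$$
where
$$\Psi(v)_{tt'}=\frac1n\sum_{i,j}v_i\bar v_j\,\mathbf 1[D_t+\mathfrak p_i=D_{t'}+\mathfrak p_j,\ t+\mathfrak p_i\notin\Theta].$$
The equality inside the indicator is an equality of divisors.

Let $V(v)$ have rows indexed by $t\notin\Theta$ and columns indexed by the effective $F\in\mathrm{Div}'$ of degree $g-1$. Its entry is $\bar v_j/\sqrt n$ if $D_t=F+\mathfrak p_j$, and zero otherwise. By (2), it has at most $N_0$ columns. We compare $\Psi(v)$ with $I+V(v)V(v)^*$ for Gaussian $v$.

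For $t\ne t'$, the relation $D_t+\mathfrak p_i=D_{t'}+\mathfrak p_j$ means that $D_t=F+\mathfrak p_j$ and $D_{t'}=F+\mathfrak p_i$, with $F,i,j$ unique. The two matrices agree at this entry unless $t+\mathfrak p_i\in\Theta$. By Lemma 3(c), they differ in at most $N_0ng$ off-diagonal entries, each of mean square $n^{-2}$.

For the diagonal, let $\epsilon_t$ be the fraction of indices with $t+\mathfrak p_i\in\Theta$, and $\epsilon_t'$ the fraction with $\mathfrak p_i\le D_t$. The difference at $(t,t)$ has mean square $O(1/n+\epsilon_t^2+\epsilon_t'^2)$. Both fractions are at most $g/n$, and each sums over $t$ to at most $N_0$. Altogether,
$$[\Psi(v)-I-V(v)V(v)^*]_2^2=O\Big(\frac1n+\frac{N_0g}{Nn}\Big)=O(q^{-3/2}).\tag{9}$$

Now let $V$ be the concatenation of $V(h^{(1)}),\dots,V(h^{(d)})$. The matrix $EV^*V$ is diagonal, with entries in $[0,1]$. Entries of $V^*V$ indexed by the same $F$ have variance at most $1/n$. An entry indexed by $F\ne F'$ vanishes unless $F'=F-\mathfrak p_i+\mathfrak p_j$. There are at most $gn$ such $F'$ for each $F$, and each entry has mean square at most $n^{-2}$. Thus
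$$[V^*V-EV^*V]_2^2=O(q^{-3/2}).\tag{10}$$

Apply the Hoffman–Wielandt inequality, using (1) and (8)–(10). The eigenvalues of $S_1$ lie within root-mean-square distance $O(q^{-3/4})$ of a list consisting of ones and at most $2d^2N_0$ numbers in $[1,1+\theta/d]$. Since $\sqrt f$ is $z^{-1}$-Lipschitz on $[z,\infty)$,
$$\frac{E\operatorname{tr}f(S_1)}{2T}\le\frac{d\,f(1+\theta/d)}q+O(z^{-2}q^{-5/4}).\tag{11}$$

**Step 3: interference within layers.** Each layer has $EA_\ell A_\ell^*=(\theta'/q)\operatorname{diag}(1-\epsilon_t)\otimes I_d$. The total variance of the entries of $\sum_{m\ge\ell}A_mA_m^*$ is $\operatorname{tr}Q_{\ge\ell}^2$, where $Q_{\ge\ell}\preceq Q$ is the input covariance of those layers. This is at most $\operatorname{tr}Q^2$, which is $O(N/q)$ by (9) and (10).

Together with (8), this gives scalars $\sigma_\ell\ge z$ with $[S_\ell-\sigma_\ell I]_2=O(q^{-1/2})$. The matrix $Y_\ell=S_\ell^{-1}-\sigma_\ell^{-1}I$ has operator norm at most $1/z$, and $[Y_\ell]_2=O(z^{-2}q^{-1/2})$. Hence $[Y_\ell]_4=O(z^{-3/2}q^{-1/4})$. By (7) and Hölder's inequality,
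$$\big[H_\ell^TS_{\ell+1}^{-1}H_\ell-\sigma_{\ell+1}^{-1}H_\ell^{0T}H_\ell^0\big]_2=O(z^{-3/2}q^{-5/4}).$$
The subtracted matrix is diagonal. Lemma 1 then gives $\sum_\ell E\mathcal E_\ell=O(z^{-3}q^{-3/2}N)$, which with (11) proves the lemma. ∎

### E. A test matrix

In this subsection and the next, $d=1$ also covers arbitrary modulations. The following lemma needs no power normalization.

**Lemma 7.** *Suppose $P\preceq aI$, $0<2\eta\le a$, $0\le t\le a$ and $b>0$. There exist a number $v\ge\operatorname{tr}\varphi_\eta(Q)$ and a Hermitian matrix $U(h)$ with $\|U\|\le b$ and $E\operatorname{tr}U^2\le v$ such that, for every integer $p\ge1$,*
$$E\operatorname{tr}U(AA^*-tI)\ge v-C\,\frac{a^2\eta T}b\Big(\frac ab\Big)^{2p-2}\Big(d^{1-p}+C_p\sqrt{\eta/a}\Big)^2 .$$
*Here $C$ is absolute and $C_p$ depends only on $p$.*

*Proof.* Put $Q'=\min(Q,2\eta)$, $v=\operatorname{tr}QQ'$ and
$$Y=\sum_{i,j}(h_i\bar h_j-\delta_{ij})Q'_{ij}.$$
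Then $v\ge\operatorname{tr}\varphi_\eta(Q)$, $E\operatorname{tr}Y^2=\operatorname{tr}Q'^2\le v$, and $E\operatorname{tr}Y(AA^*-tI)=v$. Let $U$ be $Y$ with its eigenvalues clipped to $[-b,b]$. It remains to bound the clipping error.

First consider the partial transpose $(Q'_{ji})_{ij}$. Writing $Q'_{ij}=F_iF_j^*$, we have
$$\Big|\sum_{i,j}\langle F_i^*u_j,F_j^*u_i\rangle\Big|\le\sum_{i,j}\|F_i^*u_j\|^2\le a\sum_j\|u_j\|^2 .$$
So its norm is at most $a$. For type $d$, $Q'=Q'_B\otimes I_{d^2}/d$, and the same argument applied to $Q_B'$ gives the bound $a/d$.

We use the standard complex Wiener chaos decomposition [10] of $\mathbb C^T$-valued polynomials in $h,\bar h$, with the Gaussian $L^2$ norm. Let $\alpha_i=\partial/\partial h_i$ and $\beta_i=\partial/\partial\bar h_i$. As operators, $h_i=\alpha_i^*+\beta_i$ and $\bar h_i=\beta_i^*+\alpha_i$. Hence
$$Y=\sum_{i,j}Q'_{ij}\big(\beta_j^*\beta_i+\alpha_i^*\alpha_j+\beta_i\alpha_j+\alpha_i^*\beta_j^*\big).$$
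On the chaos of bidegree $(r,s)$, $\sum\alpha_i^*\alpha_i=r$ and $\sum\beta_i^*\beta_i=s$. There the four terms behave as follows.

- The first, $Y_0$, preserves the chaos and has norm at most $sa/d$.
- The second has norm at most $2r\eta$.
- The third has norm at most $\sqrt{2rsa\eta}$, since $\sum Q'_{ij}Q'^*_{ij}=\sum_i(Q'^2)_{ii}\preceq2a\eta I$.
- The fourth is the adjoint of the third.

Thus, on polynomials of bounded degree, $Y-Y_0$ has norm $O(\sqrt{a\eta})$.

Let $\xi$ be constant or complex-linear in $h$. Then $Y_0\xi=0$, and $Y\xi$ has only components with $s\le1$. Expanding $Y^{p-1}$ about $Y_0^{p-1}$ gives
$$\|Y^p\xi\|\le C\sqrt{a\eta}\;a^{p-1}\big(d^{1-p}+C_p\sqrt{\eta/a}\big)\|\xi\| .$$
Finally, $|Y-U|\preceq b^{1-2p}Y^{2p}$. Apply the last bound to the columns of $A$ and of $\sqrt t\,I$, whose squared norms sum to at most $2aT$. ∎

### F. Proof of Lemma 5

For an orthogonal projection $\Pi$ on $\mathbb C^T$, let $Q_\Pi$ be the covariance of $\Pi X$. The Gram matrix of the $X_k$ is the sum of those of the $\Pi X_k$ and the $(I-\Pi)X_k$. Hence
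$$\operatorname{tr}\varphi_\eta(Q_\Pi)\ge\operatorname{tr}\varphi_\eta(Q)-2\eta\operatorname{tr}P(I-\Pi).\tag{12}$$

Fix $a>\theta$ and $b>a/d$. Let $\Pi$ be the spectral projection of $P$ for $[0,a]$. Compression by $\Pi$ preserves the type. Jensen's inequality gives $\operatorname{tr}f(zI+P)\le E\operatorname{tr}f(\Sigma)=o(T)$, so $\operatorname{tr}P(I-\Pi)=o(T)$. By pinching and (12), we may work on the range of $\Pi$ at a cost of $o(\eta T)$.

For Hermitian $W\prec I$,
$$\operatorname{tr}f(\Sigma)\ge\operatorname{tr}W(\Sigma-I)-\operatorname{tr}f(I-W),$$
because the difference is $\operatorname{tr}f\big((I-W)^{1/2}\Sigma(I-W)^{1/2}\big)$.

Take $W=U/(1+b)$, with $U$ from Lemma 7 and $t=\theta$. The error in that lemma is $o(\eta T)$, since $a/(db)<1$ and $p$ may be taken arbitrarily large. As $f(1-u)/u^2$ is increasing,
$$E\operatorname{tr}f(\Sigma)\ge\Big(\frac1{1+b}-\frac{f(1/(1+b))}{b^2}\Big)v-o(\eta T)=c(b)\,v-o(\eta T).$$
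Let $a\downarrow\theta$ and $b\downarrow\theta/d$, using $\operatorname{tr}\varphi_\eta(Q)\le2\eta T$. ∎

### G. Proof of Lemma 6

Since $S_\ell\preceq S_1$, we have $G_\ell\succeq H_\ell^TH_\ell-F_\ell$, where $F_\ell=H_\ell^T(I-S_1^{-1})_+H_\ell$. Because $E\operatorname{tr}f(S_1)=o(T)$,
$$\sum_\ell E\operatorname{tr}F_\ell\le E\operatorname{tr}(S_1-I)_+=o(T).\tag{13}$$

**Part (b).** Scale the rows and columns of $G_\ell$ down so that its diagonal becomes $\min((G_\ell)_{kk},\tau)$. The resulting matrix $G'$ has rank at most $2T$, so $\operatorname{tr}G'^2\ge2\tau\operatorname{tr}G'-2T\tau^2$. Hence
$$\operatorname{off}(G_\ell)\ge\sum_k\omega_\tau\big((G_\ell)_{kk}\big)-2T\tau^2 .$$
By (13), replacing $(G_\ell)_{kk}$ by $2\|X_kh\|^2$ costs $o(T/L)$ in total.

The latter variable is a convex combination of exponentials of mean $e_k$. With $u=\tau/e_k$, concavity gives
$$E\,\omega_\tau(2\|X_kh\|^2)\ge2\tau^2\,\frac{u-1+e^{-u}}{u^2}\ge\frac{2\tau^2}{2+u}.$$
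The last step is equivalent to $\tanh(u/2)\le u/2$. This proves (b).

**Part (a), Step 1: the residual covariances concentrate.** Lemma 5 with $\eta=\sqrt\tau$ shows that the eigenvalues of $Q$ above $\eta$ sum to $o(T)$. Project every $X_k$, viewed as a vector, onto the remaining eigenspaces of $Q$. By Cauchy–Schwarz, this changes each $S_\ell$ by $o(T)$ in expected trace norm, uniformly in $\ell$.

For any set of projected columns $H'$, the Gaussian Poincaré inequality gives
$$E\|H'H'^T-EH'H'^T\|_F^2\le4\|EH'^TH'\|_F^2\le16\eta T .$$
With $\bar S_\ell=ES_\ell$, it follows that
$$\max_\ell E\|S_\ell-\bar S_\ell\|_1=o(T).\tag{14}$$

**Step 2: deterministic whitening.** The matrix $\bar S_\ell$ is the real form of a complex matrix $R_\ell\otimes I_d$. For a nonzero block $j$ in layer $\ell$, put
$$\bar b_j=\|R_\ell^{-1/2}B_j\|_F^2,\qquad \lambda_j^2=\frac{\min(b_j,\tau)}{\max(b_j,\bar b_j)}\le1,\qquad p_j=\lambda_j^2\bar b_j\le\tau .$$
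As in (13), $\sum_j(b_j-\bar b_j)_+\le\operatorname{tr}(R_1-I)_+=o(T)$. Also $\min(b_j,\tau)-p_j\le(b_j-\bar b_j)_+$. Hence
$$\sum_j\omega_\tau(p_j)\ge\sum_j\omega_\tau(b_j)-o(T/L).\tag{15}$$

Let $\hat H_\ell$ be $H_\ell$ with the columns of block $j$ multiplied by $\lambda_j$. Set
$$\hat G_\ell=\hat H_\ell^TS_\ell^{-1}\hat H_\ell,\qquad \bar G_\ell=\hat H_\ell^T\bar S_\ell^{-1}\hat H_\ell .$$
Each column of $\hat H_\ell$ has mean square at most $\tau$, and $\Omega=O(T/L)$. Thus $\sum_\ell E\operatorname{tr}\hat G_\ell^2=O(\tau T)$. With (13), for any fixed $r>0$,
$$\sum_\ell E\operatorname{tr}(\hat H_\ell^T\hat H_\ell-r\tau I)_+\le O(T/r)+o(T).$$
Moreover,
$$\|\hat G_\ell-\bar G_\ell\|_1\le\operatorname{tr}\big(|S_\ell^{-1}-\bar S_\ell^{-1}|\hat H_\ell\hat H_\ell^T\big)\le\frac{r\tau}{z^2}\|S_\ell-\bar S_\ell\|_1+\frac1z\operatorname{tr}(\hat H_\ell^T\hat H_\ell-r\tau I)_+ .$$
Using (14) and then letting $r\to\infty$,
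$$\sum_\ell E\|\hat G_\ell-\bar G_\ell\|_1=o(T).\tag{16}$$

Now fix $r\ge3$ and define, for $G\succeq0$,
$$\Phi(G)=\operatorname{tr}\varphi_{r\tau}(G)-\sum_k\varphi_{r\tau}(G_{kk}).$$
Since $x^2-\varphi_{r\tau}(x)$ is convex, pinching gives $\Phi(G)\le\operatorname{off}(G)$. Also $\Phi$ is $4r\tau$-Lipschitz in trace norm. By (16),
$$\Omega\ge\sum_\ell E\,\Phi(\bar G_\ell)-o(T/L).\tag{17}$$

**Step 3: a single layer.** The matrix $\bar G_\ell$ is the Gram matrix of the real channel of the type-$d$ layer with coefficients $\lambda_jR_\ell^{-1/2}B_j$. Let $A,P,Q$ now refer to that layer. Pinching as in (1) gives $\operatorname{tr}\varphi_{r\tau}(\bar G_\ell)\ge2\operatorname{tr}\varphi_{r\tau}(AA^*)$.

Let $\Pi$ be the spectral projection of $P$ for $[0,4\tau]$. Apply Lemma 7 on its range, with $a=4\tau$, $\eta=\tau/d$, $t=\tau$, $b=(r-1)\tau$ and $p=1$. By (5) and (12),
$$v\ge\sum_jp_j^2-2\tau\operatorname{tr}P(I-\Pi).$$

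Let $W$ equal $\tau I+U$ on the range of $\Pi$, and $3\tau I$ on its complement. Since $W\preceq r\tau I$,
$$\operatorname{tr}\varphi_{r\tau}(AA^*)\ge2\operatorname{tr}WAA^*-\operatorname{tr}W^2 .$$
In expectation, the range of $\Pi$ contributes at least
$$2\tau\operatorname{tr}P\Pi-\tau^2\operatorname{tr}\Pi+v-O(\tau^2T/r).$$
Each eigenvalue $x>4\tau$ of $P$ contributes $6\tau x-9\tau^2\ge4\tau x-\tau^2$. Since $\operatorname{tr}P=d\sum_jp_j$,
$$E\operatorname{tr}\varphi_{r\tau}(AA^*)\ge2\tau d\sum_jp_j-\tau^2T+\sum_jp_j^2-O(\tau^2T/r).$$

Block $j$ supplies $2d$ diagonal entries of $\bar G_\ell$. Each has mean $p_j$ and is a sum of $d$ i.i.d. nonnegative Hermitian Gaussian forms. Its second moment is therefore at most $(1+1/d)p_j^2$. Thus
$$\tfrac12E\,\Phi(\bar G_\ell)\ge d\sum_j\omega_\tau(p_j)-\tau^2T-O(\tau^2T/r).$$
Sum over $\ell$, use (15) and (17), and let $r\to\infty$. This proves (a). ∎
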